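# ON THE CONTIGUITY OF SURVEY SAMPLES TO INDEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study fixed-size, equal-probability designs on an i.i.d. super-population, assuming only that the sample mean of each square-integrable function of the design variable is root-$n$ consistent. Let $\rho_1\ge\rho_2\ge\dots$ be the canonical correlations between the study variable and the design variable. Suppose that $\rho_1<1$ and $\sum_j\rho_j^2/\log(j+1)<\infty$. Then, in the design-model space, the randomly ordered sample of study values is contiguous to an i.i.d. sample. Moreover, two such designs with the same limit laws for sample means produce samples that merge in total variation. If the condition fails and the sampling fraction stays away from one, both conclusions fail for some design.

**RÉSUMÉ.** Sous un modèle de superpopulation i.i.d., nous donnons une condition sur les corrélations canoniques pour que tout plan de taille fixe, à probabilités égales et convergent à la vitesse $\sqrt n$, produise un échantillon contigu à un échantillon i.i.d. Elle est nécessaire lorsque le taux de sondage reste éloigné de un.

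## 1. INTRODUCTION

Most statistical procedures applied to survey data were devised for independent observations. Their large-sample theory has been rebuilt for complex designs one statistic, and often one design, at a time. Lin (2000), working with Cox's model, pointed out the lack of a general theory even for tightness.

Rubin-Bleuer (2003) showed that the Glivenko-Cantelli theorem needs no such rebuilding: in the joint design-model space, pointwise consistency implies uniform consistency. For tightness she used fourth moments of particular designs. Boistard, Lopuhaä and Ruiz-Gazen (2017) gave general conditions on inclusion probabilities up to order four. Han and Wellner (2021) proposed that tightness, too, follows from finite-dimensional convergence. Popov (2026) found counterexamples, and he and Han (2026) restored the result under additional conditions on the design.

Here we ask for more than tightness. We ask when the behaviour of sample means controls the law of the *whole sample*. The answer is a condition on the model. Under it, root-$n$ consistency of means, for a fixed-size equal-probability design, implies that every event that is negligible for an i.i.d. sample is negligible for the survey sample. Consistency, rates of convergence, linearizations and asymptotic equicontinuity therefore transfer together. Furthermore, the limit laws of the means determine the law of the sample up to a vanishing error in total variation. No condition on inclusion probabilities of higher order is imposed, and the sampling fraction may tend to zero.

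The closest earlier work lies outside survey sampling. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) considered i.i.d. pairs $(X_i,Z_i)$ whose links have been lost. Their results show that consistent detection of the dependence is impossible exactly when $\rho_1<1$ and $\sum\rho_j^2<\infty$. Han and Niles-Weed (2024, 2026) compared randomly permuted independent observations with i.i.d. ones through spectral bounds on permanents. We borrow from them the reduction to permanents and its Gaussian treatment. In our problem the $Z_i$ are hidden and may be strongly dependent, and the threshold lies beyond square summability. We also use the second moment method of Ingster and Suslina (2003) and the factorization argument of Nikishin (1970) and Maurey (1974).

In Section 2 we set out the notation and the conditions. In Section 3 we prove contiguity, and in Section 4 merging in total variation. In Section 5 we show that the model condition is necessary. In Section 6 we extend contiguity to two kinds of unequal probability designs. The Appendix contains two inequalities for permanents.

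## 2. DESIGN-MODEL SPACE

Let $(X_j,Z_j)$, $j=1,\dots,N$, be independent copies of a pair $(X,Z)$ with values in standard Borel spaces. The law of the pair does not depend on $N$. Write $P$ for the law of the study variable $X$, $Q$ for the law of the design variable $Z$, and $k_z$ for the law of $X$ given $Z=z$.

A design selects a sample $s$ of non-random size $n=n(N)\to\infty$, with probabilities that depend measurably on $Z_1,\dots,Z_N$ only. As in Rubin-Bleuer and Schiopu Kratina (2005), $P_{d,m}$ is the joint law of population and sample. We write $E$ for its expectation.

List the sampled pairs in uniformly random order as $(x_i,z_i)$, $i=1,\dots,n$. Given $z=(z_1,\dots,z_n)$, the $x_i$ are independent with laws $k_{z_i}$. Let $\mathcal L_N$ be the law of $(x_1,\dots,x_n)$. Under simple random sampling without replacement (SRSWOR), $\mathcal L_N=P^n$. Put

$$\hat\alpha_Nf=\frac1{\sqrt n}\sum_i\big(f(x_i)-Pf\big),\qquad M_Ng=\frac1{\sqrt n}\sum_i\big(g(z_i)-Qg\big).$$

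**Definition 2.1. Canonical correlations.** Let $Tf(z)=\int f\,dk_z$, regarded as an operator between the centred subspaces $L^2_0(P)$ and $L^2_0(Q)$. Set
$$\rho_j=\inf\{\|T-R\|:\operatorname{rank}R<j\},\qquad j\ge1.$$
If $\rho_j\to0$, then $Tf=\sum_j\rho_j\langle f,e_j\rangle g_j$ for orthonormal systems $(e_j)$ and $(g_j)$. Terms with $\rho_j=0$ are omitted.

We use two design conditions and one model condition.

$C_0$: There is a constant $A$ with $E\,n^{-1}\sum_i g(z_i)\le A\,Qg$ for all $g\ge0$ and all $N$.

$C_1$: $M_Ng=O_P(1)$ for every $g\in L^2(Q)$.

$C_2$: $\rho_1<1$ and $\sum_{j\ge1}\rho_j^2/\log(j+1)<\infty$.

**Remark 2.1.** Equal inclusion probabilities $\pi_j=n/N$ give $C_0$ with $A=1$. For such designs, $C_1$ holds whenever the design variance of the sample mean of $y$ is at most a constant times $(nN)^{-1}\sum_jy_j^2$. This includes all designs with $\pi_{jl}\le\pi_j\pi_l$, since the Sen-Yates-Grundy formula then gives

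$$\operatorname{Var}_d\Big(\sum_{j\in s}y_j\Big)\le2\sum_j\pi_jy_j^2. \tag{2.1}$$

Sections 3 and 4 use only $C_0$-$C_2$ and the conditional independence of the $x_i$ given $z$. Thus $Z$ may also be latent, for example a cluster effect.

**Remark 2.2.** The sum $\sum\rho_j^2$ is Pearson's mean square contingency. Hence $C_2$ holds if $(X,Z)$ has a positive, square-integrable density with respect to $P\otimes Q$. Nonsingular normal vectors are an example, and so are measurable transformations of their two components.

The condition reaches further. Let $Z$ be uniform on the circle, and let $X$ be $Z$ plus independent noise with Fourier coefficients $c(|j|+1)^{-1/2}\log^{-a}(|j|+2)$, $j\ne0$, where $a\ge0$. Such noise exists for small $c>0$ by Pólya's criterion. Then $C_2$ holds exactly when $a>0$, whereas the contingency is finite exactly when $a>1/2$.

The requirement $\rho_1<1$ excludes study variables that contain a nonconstant function of $Z$. We return to stratum labels in Section 6.

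For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Hilbert-Schmidt norm and $\|\cdot\|_{(p)}$ the Schatten $p$-norm. For signed measures, $\|\cdot\|$ is the total variation, so two probabilities are at distance at most 2. Constants $C$ may change from line to line and never depend on $N$.

## 3. A CONTIGUITY THEOREM

**Theorem 3.1. Contiguity.** *Under $C_0$, $C_1$ and $C_2$, if $P^n(B_N)\to0$ then $\mathcal L_N(B_N)\to0$.*

**Proof:** Fix $\varepsilon>0$ and $q\ge1$.

*Step 1. A variance bound.* We first find weights $\varphi=\varphi_N(z)\in[0,1]$ with $E\varphi\ge1-8\varepsilon$ and

$$E\,\varphi\,(M_Ng)^2\le C\|g\|_2^2\qquad\text{for all }g\in L^2(Q)\text{ and all }N. \tag{3.1}$$

By $C_0$, each $M_N$ is continuous in probability. The sets $\{g:\sup_NP_{d,m}(|M_Ng|>l)\le\varepsilon/2\}$, $l=1,2,\dots$, are therefore closed, and by $C_1$ they cover $L^2(Q)$. By Baire's theorem one of them contains a ball. Hence, for some $\lambda$,
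$$P_{d,m}(|M_Ng|>\lambda\|g\|_2)\le\varepsilon\qquad\text{for all }g,N.$$

Take finitely many $h_l$ with $\sum\|h_l\|_2^2\le1$, and put $S=\sum(M_Nh_l)^2$. Let $G=\sum\gamma_lh_l$, with independent standard normal $\gamma_l$. By Markov's inequality, $|M_NG|>\lambda/\sqrt\varepsilon$ has probability at most $2\varepsilon$. Given $z$, $M_NG$ is centred normal with variance $S$. It follows that $P_{d,m}(S>\lambda^2/\varepsilon)\le8\varepsilon$.

Thus each $S$ admits a weight, the indicator of $\{S\le\lambda^2/\varepsilon\}$, with $E\varphi\ge 1-8\varepsilon$ and $E\varphi S\le\lambda^2/\varepsilon$. The variables $S$ form a convex subset of $L^1$. The weights with $E\varphi\ge1-8\varepsilon$ form a convex, weak\* compact subset of $L^\infty$. The minimax theorem provides one weight for all $S$, which proves (3.1).

*Step 2. Two independent samples.* Let $z'$ be an independent copy of $z$. Primes will denote quantities computed from $z'$. With $\iota=n^{-1/2}(1,\dots,1)^\top$, define a norm on $n\times n$ matrices by

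$$[R]=\|R\|_F+\sqrt n\,\|R\iota\|+\sqrt n\,\|R^*\iota\|+n\,|\iota^\top R\iota|.$$

Let $F$ be a finite-rank kernel in $L^2(Q\otimes Q)$, centred in each argument, and let $R_{ij}=F(z_i,z'_j)/n$. Then

$$E\,\varphi\varphi'\,[R]^2\le C\,\|F\|^2_{L^2(Q\otimes Q)}. \tag{3.2}$$

Indeed, for the first term of $[R]$ we apply $C_0$ in both arguments. For the two middle terms we apply $C_0$ in one argument and (3.1) in the other. For the last we apply (3.1) in both.

*Step 3. Reduction to permanents.* Let $\mathcal A$ be a finite measurable partition of the range of $X$. Cells of $P$-measure zero can be ignored, by $C_0$. No constant below depends on $\mathcal A$. Let $\Pi$ be conditional expectation given $\mathcal A$.

Write $\kappa_i$ for the density of $k_{z_i}$ with respect to $P$ on $\mathcal A$. Given $z$, the randomly ordered sample has on $\mathcal A^n$ the density
$$\Lambda_z(x)=\frac1{n!}\sum_\sigma\prod_i\kappa_{\sigma(i)}(x_i),$$
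where $\sigma$ runs over permutations. Consequently, in $L^2(P^n)$,

$$\langle\Lambda_z,\Lambda_{z'}\rangle=\frac{\operatorname{per}K}{n!},\qquad K_{ij}=\langle\kappa_i,\kappa'_j\rangle\ge0. \tag{3.3}$$

The number $K_{ij}-1$ is the kernel of $T\Pi T^*$ evaluated at $(z_i,z_j')$.

*Step 4. Truncation.* For $r\ge1$ put $m_r=2^{2^r}$. Let $T_r$ consist of the terms $j\le m_r$ of $T$, and let
$$b(\cdot)=b_r(\cdot)=\sum_{j\le m_r}\rho_j\,g_j(\cdot)\,e_j,\qquad D_r=Q\|b\|^2=\sum_{j\le m_r}\rho_j^2.$$
Interchanging summations shows that $C_2$ gives $\sum_r2^{-r}D_r<\infty$. Define the matrix $H_r$ by

$$K_{ij}=1+\langle\Pi b(z_i),\Pi b(z'_j)\rangle+n(H_r)_{ij}. \tag{3.4}$$

By monotonicity, $\rho_j^2\le C\log(j+1)/j$. Hence $\|T\|_{(4)}<\infty$ and $\|T-T_r\|_{(4)}\le Cm_r^{-1/8}$. The kernel that defines $H_r$ has norm
$$\|T\Pi T^*-T_r\Pi T_r^*\|_F\le2\|T\|_{(4)}\|T-T_r\|_{(4)}.$$
By (3.2),

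$$E\,\varphi\varphi'\,[H_r]^2\le C\,m_r^{-1/4}. \tag{3.5}$$

Next put $\omega_i=\|b(z_i)\|^2/n$. For $0<t\le1$ put
$$\Psi_t=(b\otimes b)\,1\{\|b\|^2\le nt\},\qquad\Delta_t=\frac1n\sum_i\Psi_t(z_i)-Q\Psi_t,$$
and set
$$W_r=\Big\|\frac1{\sqrt n}\sum_ib(z_i)\Big\|^2+\sum_i\omega_i+\int_0^1\|\Delta_t\|_F^2\,\frac{dt}t.$$

The first two terms have $\varphi$-weighted mean at most $CD_r$, by (3.1) and $C_0$. Applying (3.1) to each entry of $\Psi_t$ bounds the weighted mean of the third by
$$\frac Cn\,Q\Big(\|b\|^4\log_+\frac n{\|b\|^2}\Big)\le CD_r.$$
Thus $E\varphi W_r\le CD_r$.

We also have $Q\Psi_t\preceq Q(b\otimes b)\preceq\rho_1^2I$. So Lemma A.2 of the Appendix applies to the vectors $\Pi b(z_i)$, $\Pi b(z_j')$ and the operators $\Pi\Delta_t\Pi$, $\Pi\Delta_t'\Pi$. It gives constants $\eta,\beta_1>0$, depending only on $\rho_1$, such that

$$[H_r]\le\eta\quad\Longrightarrow\quad\frac{\operatorname{per}K}{n!}\le\exp\{\beta_1(1+W_r+W_r')\}. \tag{3.6}$$

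*Step 5. Conclusion.* Let $c=1/(40q\beta_1)$. Since $\sum2^{-r}D_r<\infty$, there is an $r_0$, independent of $N$, with
$$\sum_{r\ge r_0}E\,\varphi\,1\{W_r>c2^r\}\le\varepsilon.$$
Multiply $\varphi$ by the indicator that $W_r\le c2^r$ for all $r\ge r_0$. Now $E\varphi\ge1-9\varepsilon$, and (3.1), (3.2) and (3.5) remain true. The new weight does not depend on $\mathcal A$.

Split according to the first $r\ge r_0$ with $[H_r]\le\eta$. By (3.5), such an $r$ exists almost surely on $\{\varphi\varphi'>0\}$. If $r>r_0$, then $[H_{r-1}]>\eta$. Hence (3.5) and (3.6) give

$$E\,\varphi\varphi'\Big(\frac{\operatorname{per}K}{n!}\Big)^q\le C+C\sum_{r>r_0}2^{-2^r/8}\,e^{2^r/20}\le C. \tag{3.7}$$

Let $\mathcal L_N^\varphi(B)=E\,\varphi\,1\{x\in B\}$. Its density on $\mathcal A^n$ is $\Lambda=E\varphi\Lambda_z$. By (3.3) and (3.7), $\|\Lambda\|_2\le C$. Therefore $\mathcal L_N^\varphi(B)\le C\,P^n(B)^{1/2}$ whenever $B$ is measurable with respect to some $\mathcal A^n$. The monotone class theorem extends this to all $B$. Finally,
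$$\mathcal L_N(B_N)\le9\varepsilon+C\,P^n(B_N)^{1/2},$$
and $\varepsilon$ is arbitrary. •

## 4. CONVERGENCE IN TOTAL VARIATION

We now show that the design acts on the sample essentially through finitely many means.

**Theorem 4.1. Approximation of the Likelihood Ratio.** *Assume $C_0$-$C_2$ and let $\varepsilon>0$. Every subsequence has a further subsequence along which*
$$\limsup\big\|\mathcal L_N-p(\hat\alpha_Nf_1,\dots,\hat\alpha_Nf_d)\cdot P^n\big\|\le\varepsilon$$
*for some bounded measurable $f_1,\dots,f_d$ and some polynomial $p$.*

**Proof:** Take $\varphi$ from the preceding proof, with $q=2$ and $E\varphi\ge1-\varepsilon/3$. Let $\mathcal A_0$ be a finite partition with conditional expectation $\Pi_0$, and let $0<\theta<1$. Both will be chosen below. The operator $\Gamma f=\theta\Pi_0f+(1-\theta)Pf$ preserves positivity and satisfies $0\preceq\Gamma\preceq I$. For any $\mathcal A$ that refines $\mathcal A_0$,

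$$\|\Lambda-\Gamma^{\otimes n}\Lambda\|_2^2\le\langle\Lambda,(I-\Gamma^{\otimes n})\Lambda\rangle=E\,\varphi\varphi'\,\frac{\operatorname{per}K-\operatorname{per}K^0}{n!}, \tag{4.1}$$

where $K^0_{ij}=\langle\kappa_i,\Gamma\kappa'_j\rangle\ge0$. We show that (4.1) can be made small, uniformly in $\mathcal A$.

Write $K/n=\iota\iota^\top+R$ and $K^0/n=\iota\iota^\top+R-S$. Put $\gamma=(1-\rho_1^2)/4$ and consider the event
$$\mathcal G=\{\|R\|\le1-2\gamma,\ \ [R]\le B,\ \ [S]\le\delta\},\qquad0<\delta<\gamma.$$
Fix $\tau>0$. We bound the $\varphi\varphi'$-weighted probability that each of the three requirements fails.

For the first, fix $r$ so large that $[H_r]>\gamma$ has weighted probability at most $\tau$. Conditions $C_0$ and $C_1$ give, by truncation, a weak law of large numbers for every function in $L^1(Q)$. So $n^{-1}\sum_i b(z_i)\otimes b(z_i)$ converges in probability to a matrix of norm $\rho_1^2$. By (3.4), $\|R\|\le\rho_1^2+2\gamma=1-2\gamma$ outside weighted probability $2\tau$, for large $N$.

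For the second, (3.2) provides $B$ such that $[R]>B$ has weighted probability at most $\tau$.

For the third, the kernel that defines $S$ has norm
$$\|T(\Pi-\theta\Pi_0)T^*\|_F\le\|T(I-\Pi_0)\|_{(4)}^2+(1-\theta)\|T\|_{(4)}^2.$$
The right side is arbitrarily small if $\theta$ is near 1 and $\mathcal A_0$ approximates enough of the $e_j$. For any given $\delta$, therefore, (3.2) lets us choose $\mathcal A_0$ and $\theta$ so that $[S]>\delta$ has weighted probability at most $\tau$.

On $\mathcal G$, for complex $|\lambda|\le\gamma/\delta$, the matrix $R_\lambda=R-\lambda S$ satisfies $\|R_\lambda\|\le1-\gamma$ and $[R_\lambda]\le B_1:=B+1$. Decompose $\iota\iota^\top+R_\lambda$ along $\iota$ and $\iota^\perp$. Its blocks have norms at most $1+B_1/n$, $B_1/\sqrt n$, $B_1/\sqrt n$ and $1-\gamma$. Hence its norm is at most $1+(B_1+B_1^2/\gamma)/n$. Its singular values after the first are dominated by those of $R_\lambda$.

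After division by this bound on the norm, Lemma A.1 shows that the polynomial
$$\psi(\lambda)=\frac{n^n}{n!}\operatorname{per}(\iota\iota^\top+R_\lambda)$$
is bounded on $|\lambda|\le\gamma/\delta$ by a constant $C_B$ that depends only on $B$ and $\gamma$. Schwarz's lemma gives $|\psi(0)-\psi(1)|\le2C_B\delta/\gamma$.

Outside $\mathcal G$ we use $\operatorname{per}K^0\ge0$, the Cauchy-Schwarz inequality and (3.7). Altogether, (4.1) is at most $C\sqrt\tau+2C_B\delta/\gamma$. Choosing first $\tau$ and then $\delta$, we obtain $\|\Lambda-\Gamma^{\otimes n}\Lambda\|_2\le\varepsilon/3$ for large $N$.

The function $\Gamma^{\otimes n}\Lambda$ is symmetric, is measurable with respect to $\mathcal A_0^n$, and does not depend on $\mathcal A$. The terms of order greater than $k$ in its Hoeffding decomposition have total norm at most $\theta^k\|\Lambda\|_2$. This is at most $\varepsilon/3$ for a fixed large $k$.

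The remaining terms form a polynomial of degree at most $k$ in the cell counts. We write it as $p_N(\hat\alpha_Nf_1,\dots,\hat\alpha_Nf_d)$, where the $f_l$ are an orthonormal basis of the centred $\mathcal A_0$-measurable functions. Letting $\mathcal A$ vary gives $\|\mathcal L_N-p_N\cdot P^n\|\le\varepsilon$.

The $p_N$ are bounded in $L^2(P^n)$, and under $P^n$ the moments of $(\hat\alpha_Nf_l)_l$ converge to those of a standard normal vector. So the coefficients of $p_N$ are bounded, and they converge along a further subsequence. •

**Theorem 4.2. Merging.** *Assume $C_2$. Consider two sequences of designs with the same sample sizes, both satisfying $C_0$ and $C_1$, with sample laws $\mathcal L_N$ and $\tilde{\mathcal L}_N$. Suppose that, for each bounded measurable $f$, $\hat\alpha_Nf$ converges in law to the same limit under both. Then $\|\mathcal L_N-\tilde{\mathcal L}_N\|\to0$.*

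*In particular, if $\hat\alpha_Nf$ converges to $\mathcal N(0,\operatorname{Var}f(X))$ for all such $f$, then $\|\mathcal L_N-P^n\|\to0$.*

**Proof:** Start from any subsequence and apply Theorem 4.1 to both designs. Along a further subsequence, $\mathcal L_N-\tilde{\mathcal L}_N$ is within $2\varepsilon+o(1)$ of $p(v_N)\cdot P^n$. Here $v_N$ is a finite vector of variables $\hat\alpha_Nf$ and $p$ is a polynomial.

The function $h=p/(|p|+\varepsilon)$ is continuous, with $|h|\le1$ and $|p|\le ph+\varepsilon$. Hence
$$\|\mathcal L_N-\tilde{\mathcal L}_N\|\le\int h(v_N)\,d(\mathcal L_N-\tilde{\mathcal L}_N)+5\varepsilon+o(1).$$
By the Cramér-Wold device, $v_N$ has the same limit law under both designs, so the integral tends to zero. For the last assertion, take SRSWOR as the second design. •

**Corollary 4.3. Transfer of Limit Theory.** *Assume $C_0$-$C_2$.*

(a) *A statistic of $(x_1,\dots,x_n)$ that is $o_P(1)$, or $O_P(1)$, under $P^n$ has the same property under the design. In particular, an asymptotically linear estimator keeps its expansion and its influence function.*

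(b) *On every countable $P$-Donsker class, $\hat\alpha_N$ is asymptotically tight. It converges weakly if its finite-dimensional distributions converge.*

(c) *Suppose that, under $P^n$, a real statistic $S_n$ converges in law to $S$ and is asymptotically independent of every finite family $\hat\alpha_Nf_1,\dots,\hat\alpha_Nf_d$ with bounded $f_l$. Then $S_n$ converges in law to $S$ under the design.*

**Proof:** Part (a) is Theorem 3.1. For (b), apply (a) to the modulus of continuity of $\hat\alpha_N$ at any radii $\delta_N\to0$; see van der Vaart and Wellner (1996, Section 2.1.2).

For (c), let $h$ be bounded and continuous, and let $p$ be a polynomial in finitely many such $\hat\alpha_Nf_l$. Asymptotic independence and uniform integrability give
$$\int\big(h(S_n)-Eh(S)\big)\,p\,dP^n\to0.$$
Now apply Theorem 4.1. •

Part (a) covers quantiles, the Kaplan-Meier estimator and Cox's estimator, wherever their usual i.i.d. expansions hold. Their limit laws then follow from the design's limit theorem for means. Part (c) says that statistics such as normalized sample maxima have no asymptotic design effect.

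## 5. NECESSITY OF THE MODEL CONDITION

**Theorem 5.1. Necessity.** *Suppose that $C_2$ fails, that $n\to\infty$ and that $\limsup n/N<1$. Then there are designs of size $n$, with $\pi_j=n/N$, such that*

$$\frac1{\sqrt n}\sum_ih(x_i,z_i)\ \text{ converges in law to }\ \mathcal N\big(0,Eh^2(X,Z)\big) \tag{5.1}$$

*for every centred square-integrable $h$, and yet $\|\mathcal L_N-P^n\|\to2$.*

These designs satisfy $C_0$ and $C_1$ and have the same limit laws for means as SRSWOR. Thus $C_2$ is necessary for both Theorem 3.1 and Theorem 4.2.

**Proof:** Put $d=\lceil n^{3/4}\rceil$ and $n'=n+d$. For large $N$, draw an SRSWOR sample $s'$ of size $n'$; its pairs are i.i.d. We shall delete exactly $d$ of its units, each with conditional probability $d/n'$. This ensures $\pi_j=n/N$. Bars denote averages over $s'$.

*Case 1: the series in $C_2$ diverges.* Choose inductively bounded orthonormal $g_j\in L^2_0(Q)$ with $\sigma_j:=\|T^*g_j\|_2\ge\rho_j/2$. This is possible because bounded functions are dense in the orthogonal complement of $g_1,\dots,g_{j-1}$, where $T^*$ has norm at least $\rho_j$. Put $u_j=T^*g_j/\sigma_j$.

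Choose finite sets $I_k\subset[k,\infty)$ with
$$A_k=\sum_{j\in I_k}\frac{\sigma_j^2}{\log(j+1)}\to\infty,\qquad\text{and let}\qquad p_j=\frac{\sigma_j^2}{A_k\log(j+1)},\quad j\in I_k.$$
Let $B_{n,k}$ be the event that $|\hat\alpha_Nu_j|>3\sqrt{\log(j+1)}$ for some $j\in I_k$. For fixed $k$, the central limit theorem gives
$$\limsup_n P^n(B_{n,k})\le2\sum_{j\ge k}(j+1)^{-9/2}.$$
We may therefore let $k=k(N)\to\infty$ so slowly that $P^n(B_{n,k})\to0$ and $p_j^{-1/2}\|g_j\|_\infty\le n^{1/4}/2$ on $I_k$.

Independently of everything else, draw $J\in I_k$ with probabilities $p_j$ and a fair sign. Set $Y=\pm p_J^{-1/2}g_J$. Given $Y$, delete unit $l\in s'$ with probability
$$\frac{d-\sqrt n\,\big(Y(Z_l)-\bar Y\big)}{n'}.$$
These numbers lie in $[0,2d/n']$, sum to $d$, and average to $d/n'$ over the sign. We realize them by a fixed-size design with nonpositive covariances, such as the pivotal method of Deville and Tillé (1998).

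For centred $h$, the sum over the deleted units has design mean $d\bar h-\sqrt n\,(\overline{Yh}-\bar Y\bar h)$. By (2.1), its design variance is at most $4d\,\overline{h^2}$. Write $h_Z=E(h\mid Z)$. Since $\|Y\|_\infty\le n^{1/4}$, we obtain

$$\frac1{\sqrt n}\sum_{s}h=\frac1{\sqrt n}\sum_{s'}h+\langle Y,h_Z\rangle+\mathrm{rem},\qquad E\big(|\mathrm{rem}|\,\big|\,Y\big)\le Cn^{-1/8}\|h\|_2. \tag{5.2}$$

For fixed $h$,
$$E\langle Y,h_Z\rangle^2=\sum_{j\in I_k}\langle g_j,h_Z\rangle^2\to0,$$
which proves (5.1).

On the other hand, given $Y$, apply (5.2) to $h=u_J(X)$. The middle term equals $\pm\sqrt{A_k\log(J+1)}$, and the other two have bounded conditional first moments. Hence $\mathcal L_N(B_{n,k})\to1$.

*Case 2: the series converges and $\rho_1=1$.* Now $T$ is compact, so $e_1(X)=g_1(Z)$ almost surely. Taking level sets gives sets $U$ and $V$ with $1_U(X)=1_V(Z)$ almost surely and $0<P(U)<1$.

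Let $n'_V$ be the number of units of $s'$ with $Z\in V$, and put $\ell=\lceil n^{1/4}\rceil$. Round $nn'_V/n'$ at random, without bias, to an adjacent multiple $n_V$ of $\ell$. By SRSWOR, keep $n_V$ of these units and $n-n_V$ of the others. Since $\ell=o(d)$, both roundings are feasible with probability tending to one. When they are not, delete $d$ units at random. In either event, each unit of $s'$ is kept with conditional probability $n/n'$.

For centred $h$, the sum over the deleted units has design mean $d\bar h+O_P(\ell)$ and design variance $O_P(d)$, given $n_V$. It is therefore $o_P(\sqrt n)$, and (5.1) holds.

The number of $x_i$ in $U$ is a multiple of $\ell$ with $\mathcal L_N$-probability tending to one. Under $P^n$ this count is binomial, and by unimodality the same event has probability $O(\ell^{-1}+n^{-1/2})$. •

## 6. UNEQUAL PROBABILITY DESIGNS

Under $\pi$ps sampling, it is common to treat the sampled values as independent draws from the "sample distribution" of Pfeffermann, Krieger and Rinott (1998). Part (a) below justifies this in the sense of contiguity. It concerns the study values without their weights. Part (b) also covers weighted statistics, when the weights are constant within finitely many strata.

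**Corollary 6.1.** (a) *Assume $C_2$. Let a fixed-size design have $\pi_j=nw(Z_j)/\sum_lw(Z_l)$, with $w$ bounded away from $0$ and $\infty$. Suppose that the Horvitz-Thompson mean of $g(Z)$ is $Qg+O_P(n^{-1/2})$ for every $g\in L^2(Q)$. Then $\mathcal L_N$ is contiguous to $P_w^n$, where $P_wf=E\{w(Z)f(X)\}/Qw$.*

(b) *Let samples of non-random sizes $n_h\to\infty$ be drawn in strata $h=1,\dots,H$, with $H$ fixed. The selections in different strata may be dependent. Suppose that $C_0$-$C_2$ hold in each stratum, for the law of $(X,Z)$ given that stratum. Then the joint law of the $H$ randomly ordered samples is contiguous to $\bigotimes_hP_h^{n_h}$, where $P_h$ is the law of $X$ in stratum $h$.*

**Proof:** (a) Tilt the law of $(X,Z)$ by $w(Z)/Qw$. The kernel $k_z$ is unchanged and the $L^2$ norms are equivalent, so the $\rho_j$ change by bounded factors. When $T$ is compact, $\rho_1=1$ means that $X$ and $Z$ determine a common nontrivial event, a property that depends only on null sets. Hence $C_2$ holds for the tilted law.

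The bounds on $w$ give $C_0$. The unweighted mean $n^{-1}\sum_i g(z_i)$ is the Horvitz-Thompson mean of $gw$ divided by $N^{-1}\sum_lw(Z_l)$, which gives $C_1$. Theorem 3.1 now applies.

(b) Take the product of the weights $\varphi$ of the strata. The inner product (3.3) becomes a product of $H$ normalized permanents. Hölder's inequality and (3.7), with $q=H$, bound its weighted mean. Conclude as in Step 5. •

## APPENDIX

**Lemma A.1.** *There is an absolute constant $\beta_0$ such that every complex $n\times n$ matrix $M$ with singular values $1\ge s_1\ge s_2\ge\dots$ satisfies*
$$|\operatorname{per}M|\le\beta_0\,\frac{n!}{n^n}\prod_{l\ge2}(1-s_l^2)^{-\beta_0}.$$

Han and Niles-Weed (2024, 2026) give related bounds for positive semidefinite doubly stochastic matrices. We need general contractions, and a bound that is quadratic in the small singular values.

**Proof:** Let $c_0$ be a small absolute constant, fixed below. Split the singular value decomposition as $M=L+H$, where $L=\sum_{l\le d}s_lv_l\tilde v_l^*$ contains the singular values above $c_0$. With independent standard complex normal $u_l$, put
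$$w=\sum_{l\le d}\sqrt{s_l}\,u_lv_l,\qquad w'=\overline{\sum_{l\le d}\sqrt{s_l}\,u_l\tilde v_l}.$$
Then $\bar w^\top H=0$, $H\bar w'=0$ and $\|w\|^2=\|w'\|^2=Y:=\sum_{l\le d}s_l|u_l|^2$. Wick's formula gives $\operatorname{per}M=E\Phi$, where
$$\Phi=\sum_{|I|=|J|}\operatorname{per}(H_{I,J})\prod_{i\notin I}w_i\prod_{j\notin J}w'_j.$$

For $a\in\mathbb C$, let $\mu_a$ be the complex measure on the circle $|y|=10$ with density
$$a+\frac1y+\frac{a}{\bar a\,\bar y}$$
with respect to the uniform law. We take $a/\bar a=1$ when $a=0$. The moments $\int y^k\,d\mu_a$ equal $a$ for $k=0$, equal $1$ for $k=1$, and vanish for $k\ge2$. Expanding the exponential therefore gives

$$\Phi=\int e^{y^\top Hy'}\prod_id\mu_{w_i}(y_i)\prod_jd\mu_{w'_j}(y'_j). \tag{A.1}$$

If $|a|\ge1/5$, then $\mu_a/a$ is a probability with mean $1/a$. If $|a|<1/5$, then $\|\mu_a\|\le2/5$. Write $\bar a+\delta(a)$ for the mean of the probability $|\mu_a|/\|\mu_a\|$. In both cases,

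$$\log\|\mu_a\|\le\frac{|a|^2-1}2-\frac{(|a|-1)^2}3,\qquad|\delta(a)|\le13\,\big||a|-1\big|. \tag{A.2}$$

Under the product of these probabilities, $y=\bar w+\delta+\xi$ and $y'=\bar w'+\delta'+\xi'$, where $\xi$ and $\xi'$ have independent centred coordinates. Thus $y^\top Hy'=(\delta+\xi)^\top H(\delta'+\xi')$.

Hoeffding's lemma gives $Ee^{\operatorname{Re}\xi^\top v}\le e^{50\|v\|^2}$ for every vector $v$, and likewise for $\xi'$. Put $c_1=1/(12\cdot13^2)$ and $\lambda=100+1/(2c_1)$, and choose $c_0$ with $\lambda c_0^2\le c_1$. Integrate over $\xi$ first, and use $\operatorname{Re}\delta^\top v\le c_1\|\delta\|^2+\|v\|^2/(4c_1)$. This yields
$$Ee^{\operatorname{Re}y^\top Hy'}\le e^{c_1\|\delta\|^2+c_1\|\delta'\|^2}\,Ee^{\lambda\|H\xi'\|^2}.$$
Let $\zeta$ be standard normal in $\mathbb R^{2n}=\mathbb C^n$. Gaussian linearization and Hoeffding's lemma give
$$Ee^{\lambda\|H\xi'\|^2}\le Ee^{100\lambda\|H^*\zeta\|^2}\le e^{400\lambda\|H\|_F^2},$$
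since $200\lambda c_0^2\le1/2$.

Combine these bounds with (A.1), (A.2) and $\sum_i(|w_i|-1)^2\ge(\sqrt Y-\sqrt n)^2$. We obtain
$$|\operatorname{per}M|\le e^{-n+C\|H\|_F^2}\;E\exp\Big\{Y-\tfrac12(\sqrt Y-\sqrt n)^2\Big\}.$$
If $d=0$, the expectation is at most 1. Otherwise the $|u_l|^2$ are standard exponential variables. Integrating over $|u_1|^2$ first bounds the expectation by
$$\frac1{s_1}\int_0^\infty e^{-(\sqrt t-\sqrt n)^2/2}\,dt\;\prod_{l=2}^d\frac1{1-s_l}\le C\sqrt n\prod_{l=2}^d\frac1{1-s_l}.$$
Finally, $\sqrt n\,e^{-n}\le n!/n^n$. Also $e^{s^2}\le(1-s^2)^{-1}$, and $(1-s)^{-1}\le(1-s^2)^{-C}$ for $s>c_0$. The lemma follows. •

**Lemma A.2.** *For each $\rho\in[0,1)$ there are $\eta,\beta_1>0$ with the following property. Let $K$ be a nonnegative $n\times n$ matrix of the form*
$$K_{ij}=1+\langle a_i,a'_j\rangle+nH_{ij},\qquad[H]\le\eta,$$
*where the $a_i$ and $a_j'$ belong to a Euclidean space. Let $\omega_i\ge\|a_i\|^2/n$. Suppose that, for $0<t\le1$,*
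$$\frac1n\sum_{\omega_i\le t}a_i\otimes a_i\preceq\rho^2I+\Delta_t$$
*with $\Delta_t$ symmetric. Put*
$$W=\Big\|\frac1{\sqrt n}\sum_i a_i\Big\|^2+\sum_i\omega_i+\int_0^1\|\Delta_t\|_F^2\,\frac{dt}t,$$
*and make the same assumptions and definition for the primed quantities. Then*
$$\operatorname{per}K/n!\le e^{\beta_1(1+W+W')}.$$

**Proof:** Choose $\eta>0$ with $(\rho^2+\eta)/(1-\eta)+\eta<1-9\eta$, and put $U=1+W+W'$. Let $r_i$ and $r'_j$ be the row and column means of $K$. Then $\sum(r_i-1)=\sum(r'_j-1)\le U$. Set
$$d_i=e^{\omega_i}\max(r_i,e^{-2}),\qquad B=\{i:r_i<1-\eta\},$$
and define $d'_j$ and $B'$ likewise. Let $M_{ij}=K_{ij}/\big(n\sqrt{d_id'_j}\big)$. For $r\ge0$,
$$\log\max(r,e^{-2})\le r-1-\tfrac12\eta^2\,1\{r<1-\eta\}.$$
Hence

$$\operatorname{per}K\le n^n\operatorname{per}M\,\exp\Big\{2U-\tfrac14\eta^2(|B|+|B'|)\Big\}. \tag{A.3}$$

Write $M=FM_0F'$, with $F=\operatorname{diag}(e^{-\omega_i/2})$ and $F'$ likewise. Since $K$ is nonnegative, Schur's test gives $\|M_0\|\le1$, and so $\|M\|\le1$.

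The three terms of $K$ split $M$ as $M_1+M_2+M_3$. Here $M_1$ has rank one, $\|M_1+M_2\|_{(1)}\le e^2U$, and $\|M_3\|_F\le e^2\eta$. From
$$\|M\|_F^2\le\|M_1+M_2\|_{(1)}+\|M\|_F\|M_3\|_F$$
we get $\|M\|_F^2\le CU$.

It remains to count the singular values $s_l$ of $M$ that are near one. Let $0<t\le t_0\le\eta^2/25$, and put
$$\nu(t)=\#\{l\ge2:s_l>1-t^2\}.$$
Let $J$ and $J'$ be the coordinate projections onto $\{\omega_i\le t\}$ and $\{\omega'_j\le t\}$.

Suppose $\nu(t)\ge1$. Take a unit vector $v'$ in the span of the first $\nu(t)+1$ right singular vectors, and let $v=Mv'/\|Mv'\|$. Since $\langle v,Mv'\rangle>1-t^2$, both $\|Fv\|$ and $\|F'v'\|$ exceed $1-t^2$. Thus
$$1-2t^2\le\|Fv\|^2\le1-\tfrac t2\|v-Jv\|^2.$$
This gives $\|v-Jv\|\le2\sqrt t$, and similarly $\|v'-J'v'\|\le2\sqrt t$. Hence
$$\|JMJ'v'\|\ge1-t^2-4\sqrt t\ge1-\eta.$$
So $JMJ'$ has at least $\nu(t)+1$ singular values that are at least $1-\eta$. Removing $M_1$ and $M_3$, we find that $JM_2J'$ has at least $\nu(t)$ singular values that are at least $1-9\eta$.

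Now $JM_2J'=GG'^*$, where
$$G^*G=\frac1n\sum_{\omega_i\le t}\frac{a_i\otimes a_i}{d_i}\preceq\frac{\rho^2I+\Delta_t}{1-\eta}+\frac{e^2}n\sum_{i\in B,\ \omega_i\le t}a_i\otimes a_i.$$
The last operator has trace at most $e^2t|B|$. By Weyl's inequality and the choice of $\eta$, at most
$$\eta^{-2}\|\Delta_t\|_F^2+e^2t|B|/\eta$$
eigenvalues of $G^*G$ reach $1-9\eta$. The same holds for $G'$, with primes. Since $s_{k+l+1}(GG'^*)\le s_{k+1}(G)\,s_{l+1}(G')$, the count $\nu(t)$ is at most the sum of these two bounds. Therefore

$$\sum_{l\ge2}\log\frac1{1-s_l^2}\le C(t_0)\|M\|_F^2+2\int_0^{t_0}\nu(t)\,\frac{dt}t\le C(t_0,\eta)\,U+\frac{2e^2t_0}\eta\,(|B|+|B'|).$$

Choose $t_0$ so small that $2\beta_0e^2t_0/\eta\le\eta^2/4$. Apply Lemma A.1 to $M$ and insert the result in (A.3). The coefficient of $|B|+|B'|$ in the exponent is then nonpositive, and the lemma follows. •
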